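# Max vertex cover in clique-coverable graphs with at most $k$ cliques per vertex

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *maximum vertex cover* problem one chooses $p$ vertices of an edge-weighted graph so as to cover the largest possible weight. Galluccio and Nobili proved that, if the weights are given as a nonnegative combination of cliques of size at least $q$, a linear relaxation built on these cliques can be rounded with relative loss at most $1/(2q)$. We study how far this can be improved when each vertex lies in at most $k$ of the cliques. We give a randomized polynomial time rounding with expected relative loss at most

$$\min\left\{\frac{1-1/k}{2q},\ \frac{1-2/k}{2(q-1)}\right\}+\frac{\varepsilon}{qk}$$

for every fixed $\varepsilon>0$, all $k\ge k_0(\varepsilon)$ and all $q\ge2$. The two terms of the minimum are the losses forced by Steiner systems and by affine planes. If $q\ge k-1$ or $q\le k^{1/35}$, we show that this minimum equals the worst relative gap of the relaxation up to $o(1/(qk))$ as $k\to\infty$.

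## 1. Introduction

An instance of the *maximum vertex cover* problem (*MVC*) consists of a graph $G=(V,E)$, nonnegative edge weights $w$ and a positive integer $p\le|V|$. The task is to select $p$ nodes that meet edges of maximum total weight.

Ageev and Sviridenko [1] obtained the ratio $3/4$ by *pipage* rounding of a linear relaxation. Semidefinite programming gives $0.92$ [14, 15], and exceeding about $0.929$ is Unique-Games-hard [3]. Galluccio and Nobili [9] considered *clique-coverable* graphs, where $w_{ij}=\sum_{Q\ni i,j}c_Q$ for a given family $\mathcal Q$ of cliques with positive coefficients $c_Q$. If all these cliques have size at least $q$, their relaxation and pipage rounding give the ratio $1-1/(2q)$, which exceeds $0.929$ for $q\ge8$.

A clique cover has a second parameter: the largest number $k$ of cliques through a node (see [12]). The case $k=2$ contains the unweighted line graphs, on which Apollonio and Sebő [2] solve MVC in polynomial time. Larger $k$ corresponds to line graphs of hypergraphs of rank $k$. For matchings in such hypergraphs, Füredi [8] proved that projective planes are the worst case for the linear relaxation. We know of no corresponding result for MVC.

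The loss on a clique is determined by the variance of the number of nodes selected in it. So the question is how much negative correlation can be created inside all the cliques at once. For assignment constraints, strong negative correlation was introduced by Bansal, Srinivasan and Svensson [4] and developed by Harris [10], among others. Kuna, Lebowitz and Speer [13] showed that prescribed pair correlations can be realized at sufficiently low density. Our problem needs the best constants, under an exact cardinality constraint.

Let

$$\gamma(q,k)=\min\left\{\frac{1-1/k}{2q},\ \frac{1-2/k}{2(q-1)}\right\}.$$

The first term gives the minimum for $q\le k-1$ and the second for $q\ge k-1$. In this paper we round the relaxation of [9] with expected relative loss at most $\gamma(q,k)+o(1/(qk))$ as $k\to\infty$, uniformly in $q$. We construct examples that match this bound, up to the error term, for $q\ge k-1$, for $q\le k^{1/35}$, and for the parameters of certain Steiner systems in between.

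The rounding applies to any set system of maximum degree $k$. For instance, it gives every set of bounded fractional size $s\ge1$ a variance of at most $s-(1-o(1))(s+s^2)/k$, and affine planes show that this is best possible. No rounding with pairwise nonpositive correlations achieves it.

The algorithm rounds one node at a time and spreads the error over other nodes. This idea comes from the list sequential sampling of Bondesson and Thorburn [6]. We control the accumulated errors by stopped martingales, in the spirit of [5]. A bound on a covariance matrix by a resolvent, as in Theorem 3.3, also appears in the Gram–Schmidt walk design [11].

## 2. The relaxation and the pipage technique

A *$(q,k)$-instance*, where $q\ge2$, is an instance of MVC given together with a cover $(\mathcal Q,c)$ in which every clique has at least $q$ nodes and every node lies in at most $k$ cliques.

For $x\in[0,1]^V$ and $A\subseteq V$ we write $x(A)=\sum_{i\in A}x_i$, $v_i=x_i(1-x_i)$ and $\nu(A)=\sum_{i\in A}v_i$. When a set $Q$ is under discussion, we put

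$$r=|Q|,\qquad s=x(Q),\qquad \theta=s-\lfloor s\rfloor,\qquad T_Q=\nu(Q)-\theta(1-\theta).$$

Any $j$ nodes of a clique $Q$ cover $f_Q(j)=(r-1)j-j(j-1)/2$ of its edges. Linear interpolation of $f_Q$ between integers gives

$$L_Q=(r-1)s-\frac{s(s-1)+\theta(1-\theta)}{2}.\tag{1}$$

The relaxation of Galluccio and Nobili (program (7) of [9]) is

$$LP=\max\Big\{\sum_Q c_QL_Q:\ x(V)\le p,\ 0\le x\le1\Big\}.$$

As a function of $s\in[0,r]$, $L_Q$ is concave and nondecreasing. Hence $L_Q\ge(r-1)s/2$, and we may assume $x(V)=p$.

Fix such an $x$. A *rounding* of $x$ is a random vector $X\in\{0,1\}^V$ with $X(V)=p$ and $\mathbb EX=x$. Its loss on $Q$ is

$$L_Q-\mathbb Ef_Q(X(Q))=\frac{\operatorname{Var}X(Q)-\theta(1-\theta)}{2}.\tag{2}$$

For uncorrelated coordinates this equals $T_Q/2$. In our notation, Theorem 4.4 of [9] takes the following form.

**Lemma 2.1.** *If $r\ge2$, then $T_Q\le L_Q/r$.*

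*Proof.* Since $\nu(Q)\le s-s^2/r$, we have $L_Q-rT_Q\ge s(s-1)/2+(r-\frac12)\theta(1-\theta)$. The right side is nonnegative for $s\ge1$, and it equals $(r-1)s(1-s)$ for $s<1$. ∎

From now on, matrices are indexed by the nodes with $v_i>0$; the other coordinates of $x$ are never changed. Inequalities $\ge$ between matrices are entrywise. Let $\|g\|_\infty=\max|g_{ij}|$. Let $\|g\|_1$ be the largest of the sums $\sum_j|g_{ij}|v_j$ and $\sum_j|g_{ji}|v_j$ over all $i$. Put $\|g\|=\max\{\|g\|_1,\|g\|_\infty\}$.

We call a symmetric matrix $h$ *realizable* if there is a random $y\in[0,1]^V$ with $y(V)=p$, $\mathbb Ey=x$ and

$$\operatorname{Cov}(y_i,y_j)\le-h_{ij}v_iv_j\qquad(i\ne j).$$

The realizable matrices form a convex set that contains $0$ and is closed under decreasing entries. All our constructions are explicit and run in randomized polynomial time once the accuracy parameters, taken rational, are fixed.

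A *pipage step* on two fractional coordinates [1, 16] replaces $(y_i,y_j)$ by $(y_i+\Delta,y_j-\Delta)$. Here $\Delta$ has mean zero and takes the two values $-\min\{y_i,1-y_j\}$ and $\min\{1-y_i,y_j\}$. The step makes a coordinate integral and increases no covariance between distinct coordinates. Repeating it turns $y$ into a rounding. Thus every realizable $h$ yields a rounding such that, for all $Q\subseteq V$,

$$\operatorname{Var}X(Q)\le\nu(Q)-\sum_{i,j\in Q}h_{ij}v_iv_j+\sum_{i\in Q}h_{ii}v_i^2.\tag{3}$$

**Lemma 2.2.** *If $a\ge0$ is symmetric and $\|a\|\le1$, then $a/72$ is realizable.*

*Proof.* Start from $y=x$, write $u_i=y_i(1-y_i)$, and visit each pair of nodes once. A pipage step on $ij$ has variance at least $u_iu_j$. Perform it with the probability that makes the conditional variance of the change equal to $a_{ij}u_iu_j/36$.

Let $z_i=y_i$ if $x_i\le1/2$, and $z_i=1-y_i$ otherwise. Then $u_i\le z_i$ at all times, and $z_i\le2v_i$ initially. For distinct $i,j,l$, the mean of $z_iz_jz_l$ changes only at the three pairs inside $\{i,j,l\}$, each time by a factor of at most $37/36$. Hence at all times

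$$\mathbb E\,u_iu_ju_l\le8(37/36)^3v_iv_jv_l\le9v_iv_jv_l.$$

The visit to $il$, with $l\ne j$, lowers $\mathbb E\,u_iu_j$ by $a_{il}\,\mathbb E[u_iu_ju_l]/36\le a_{il}v_lv_iv_j/4$. The same holds with $i$ and $j$ exchanged. So $\mathbb E\,u_iu_j\ge v_iv_j/2$ when $ij$ is reached. That visit lowers $\mathbb E\,y_iy_j$ by at least $a_{ij}v_iv_j/72$, and no other visit changes it. ∎

The constant $72$ will affect only the error terms, through the following consequence.

**Corollary 2.3.** *Let $e\ge0$ be symmetric with $\|e\|\le\eta$, where $\eta>0$. If $h-e$ is realizable, then so is $h/(1+72\eta)$.*

*Proof.* Take the convex combination of $h-e$ and $e/(72\eta)$ with weights proportional to $1$ and $72\eta$. ∎

## 3. Prescribed covariances

We use the inner product $\langle f,f'\rangle=\sum_iv_if_if'_i$. Matrices act and multiply with the same weights:

$$(gf)_i=\sum_jg_{ij}v_jf_j,\qquad(gg')_{ij}=\sum_lg_{il}v_lg'_{lj}.$$

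The adjoint of $g$ is then its transpose. We write $I$ for the identity operator, $\succeq$ for the semidefinite order, $\mathbf 1$ for the all-ones vector and $\mathbf 1_A$ for the indicator of $A$. For a vector $f$, the matrix $ff^T$ has entries $f_if_j$.

Let $\|g\|_2$ be the largest norm, in this inner product, of a row or column of $g$. By Schur's test, the operator norm of $g$ is at most $\|g\|_1$. Together with the triangle and Cauchy–Schwarz inequalities, this gives

$$\|gg'\|_t,\ \|g'g\|_t\le\|g\|_1\|g'\|_t\quad(t=1,2,\infty),\qquad\|gg'\|_\infty\le\|g\|_2\|g'\|_2,\qquad\|g\|_2^2\le\|g\|_1\|g\|_\infty.\tag{4}$$

**Lemma 3.1.** *For every $\Lambda\ge1$ there is $C$ such that the following holds for $0<\delta\le1/C$. Let $g$ satisfy*

$$g\mathbf 1=\mathbf 1,\qquad\|g\|_1\le\Lambda,\qquad\|g\|_2\le\delta^2,\qquad\|g+g^T\|_\infty\le1+\delta,$$

*and let $h=g+g^T-g^Tg$. Then $(1-C\delta)h$ is realizable.*

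*Proof.* We assume $\delta\le1/10$; implied constants depend only on $\Lambda$. Order the nodes. We first move the large entries of $g$ above the diagonal. Put $b_{ii}=0$. For $j<i$, put $b_{ij}=g_{ij}$ if $|g_{ij}|\le\delta$ and $b_{ij}=0$ otherwise, and put $b_{ji}=g_{ij}+g_{ji}-b_{ij}$.

In any row or column of $g$, the entries of absolute value above $\delta$ have weighted absolute sum at most $\delta^3$. Also $|g_{ii}|v_i\le\delta^2$. Therefore

$$\|b-g\|_1\le\delta,\qquad\|b\|_2\le2\delta^2,\qquad\|b\|_\infty\le1+2\delta.$$

Let $\kappa=1-5\delta$ and $\xi_i=\kappa(Z_i-x_i)$, where the $Z_i$ are independent Bernoulli variables with means $x_i$. Start from $y=x$ and make one step for each node, in order. Let $R_j$ be the total change of $y_j$ so far in steps other than its own. Call $j$ *open* if $|R_j|\le\delta v_j$, and *closed* otherwise.

Step $i$ is *executed* if $i$ is open and $\sum_{j\text{ closed}}|b_{ij}|v_j\le\delta$; otherwise it does nothing. When executed, it subtracts $\xi_ib_{ij}v_j$ from $y_j$ for each open $j\ne i$ and adds $\xi_i\sigma_i$ to $y_i$, where

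$$\sigma_i=\sum_{j\text{ open}}b_{ij}v_j\in[1-2\delta,1+2\delta].$$

The process preserves $y(V)$ and $\mathbb Ey$, and a closed node never changes again.

We check that the final $y_j$ lies in $[0,1]$. Suppose step $j$ is executed. Then $j$ is open at that time, and each later step changes $R_j$ by at most $\delta v_j$, so finally $|R_j|\le2\delta v_j$. Step $j$ itself changes $y_j$ by an amount in $[-(1-2\delta)x_j,(1-2\delta)(1-x_j)]$. If step $j$ is not executed, then $|y_j-x_j|\le\delta v_j+\kappa(1+2\delta)v_j\le v_j$. Since $v_j\le\min\{x_j,1-x_j\}$, both cases give $y_j\in[0,1]$.

Each $R_j$ is a martingale with $\mathbb ER_j^2\le v_j^2\sum_iv_ib_{ij}^2\le4\delta^4v_j^2$. So $j$ is ever closed with probability at most $4\delta^2$. By Markov's inequality, each step is executed with probability $1-O(\delta)$.

Let $\chi_{ij}$ indicate that step $i$ is executed while $j$ is open. This indicator and $\sigma_i$ are determined before $Z_i$ is drawn. By orthogonality of martingale increments, for $i\ne j$,

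$$-\frac{\operatorname{Cov}(y_i,y_j)}{\kappa^2v_iv_j}=b_{ij}\,\mathbb E[\sigma_i\chi_{ij}]+b_{ji}\,\mathbb E[\sigma_j\chi_{ji}]-\sum_lv_lb_{li}b_{lj}\,\mathbb E[\chi_{li}\chi_{lj}].$$

Every expectation on the right is $1+O(\delta)$, and $b_{ij}+b_{ji}=g_{ij}+g_{ji}$. Hence $\kappa^2(h-e)$ is realizable, where

$$e=O(\delta)\big(|b|+|b|^T+|b|^T|b|\big)+|b^Tb-g^Tg|$$

and absolute values are taken entrywise. By (4), $\|b^Tb-g^Tg\|_1=O(\delta)$ and $\|b^Tb-g^Tg\|_\infty\le5\delta^4$. So $\|e\|=O(\delta)$, and Corollary 2.3 completes the proof. ∎

To realize a given matrix $a$, we solve $2\varphi-\varphi^2\ge a$ approximately.

**Lemma 3.2.** *Let $0<\eta<1$, and let $a\ge0$ be symmetric with $\|a\|_1\le1$. Suppose that $\alpha=\|a\|_\infty+1/(\eta\nu(V))$ is at most $1$. Then there are symmetric $\varphi,e\ge0$ with*

$$\varphi\mathbf 1=\mathbf 1,\qquad\|\varphi\|_\infty\le\alpha,\qquad\|e\|\le9\eta,\qquad2\varphi-\varphi^2\ge a-e.$$

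*Proof.* The vector $d=\mathbf 1-(1-\eta)a\mathbf 1$ has entries in $[\eta,1]$. Put $\bar a=(1-\eta)a+dd^T/\langle d,\mathbf 1\rangle$. Every positive power of $\bar a$ is symmetric and nonnegative, fixes $\mathbf 1$, and has entries at most $\alpha$.

The power series $\psi(z)=1-\sqrt{1-z}$ has no constant term, has nonnegative rational coefficients of sum $1$, and satisfies $2\psi-\psi^2=z$. Cut off a tail of coefficient sum at most $\eta$, and add that sum to the last retained coefficient, of positive degree. Call the resulting polynomial $\psi_0$.

The coefficients of $\psi-\psi_0$ have absolute sum at most $2\eta$. So those of $2\psi_0-\psi_0^2-z=\sum_{t\ge1}\lambda_tz^t$ have absolute sum at most $8\eta$. Take $\varphi=\psi_0(\bar a)$ and $e=\eta a+\sum_t|\lambda_t|\bar a^t$. ∎

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ and integer $m\ge1$ there is $\tau\in(0,1)$ with the following property. Suppose that $\nu(V)\ge1/\tau$, and let $a,M\ge0$ be symmetric with*

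$$\|a\|_1\le1,\quad\|a\|_\infty\le\tau,\qquad M\succeq0,\quad\|M\|_1\le2m,\quad\|M\|_2\le\tau,\quad\|M\|_\infty\le1.$$

*Then there are symmetric matrices $H$ and $\varphi$, with $\varphi\ge0$ and $\|\varphi\|\le1$, such that $(1-\varepsilon)(a+H)$ is realizable and*

$$H_{ii}\le M_{ii}+\varepsilon,\qquad H\succeq(I-\varphi)\big(I-(I+M)^{-1}\big)(I-\varphi).$$

*If $M=0$, then $H=0$.*

*Proof.* Let $\eta=\varepsilon/1000$. For small $\tau$, Lemma 3.2 gives $\varphi$ and $e$ with $\|\varphi\|_\infty\le\tau+\tau/\eta$. Put

$$g_0=I-\Big(I-\frac M{2m}\Big)^m,\qquad g=I-(I-g_0)(I-\varphi)=g_0+\varphi-g_0\varphi.$$

The binomial expansion and (4) give $\|g_0\|_1\le2^m$, $\|g_0\|_2\le2^m\tau$ and $\|g_0-M/2\|_\infty\le2^m\tau^2$. Thus $g\mathbf 1=\mathbf 1$ and $\|g\|_1\le\Lambda:=2^{m+1}+1$. Moreover, $\|g\|_2$ and $\|g-M/2\|_\infty$ tend to zero uniformly as $\tau\to0$.

Take $C=C(\Lambda)$ from Lemma 3.1, put $\delta=\eta/C$, and choose $\tau$ so small that the lemma applies. We have

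$$g+g^T-g^Tg=2\varphi-\varphi^2+H,\qquad H:=(I-\varphi)\Big(I-\Big(I-\frac M{2m}\Big)^{2m}\Big)(I-\varphi).$$

So $(1-\eta)(a+H-e)$ is realizable. Since $(1-\eta)/(1+648\eta)\ge1-\varepsilon$, Corollary 2.3 shows that $(1-\varepsilon)(a+H)$ is realizable.

The spectrum of $M$ lies in $[0,2m]$, and on this interval

$$1-\frac1{1+z}\le1-\Big(1-\frac z{2m}\Big)^{2m}\le z.$$

The first inequality gives the lower bound on $H$. The second gives $H\preceq(I-\varphi)M(I-\varphi)$, whence

$$H_{ii}\le M_{ii}+(\varphi M\varphi)_{ii}\le M_{ii}+2m\|\varphi\|_\infty.$$

For small $\tau$ this is at most $M_{ii}+\varepsilon$. ∎

The case $\nu(V)<1/\tau$ is easier: by Lemma 2.2, the matrix with all entries equal to $\tau/72$ is then realizable.

## 4. Set systems of bounded degree

In this section $\mathcal Q$ is any family of subsets of $V$ with at most $k$ members through each node, and $x\in[0,1]^V$ has an integer sum. The thresholds on $k$ do not depend on $\mathcal Q$ or $x$.

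**Theorem 4.1.** *Let $0<\varepsilon<1$. For all $k\ge k_0(\varepsilon)$ there is a rounding such that every $Q\in\mathcal Q$ satisfies $\operatorname{Var}X(Q)\le\nu(Q)$, and every $Q\in\mathcal Q$ with $\nu(Q)\ge1/8$ satisfies*

$$\operatorname{Var}X(Q)\le\nu(Q)-\frac{1-\varepsilon}{k}\,T_Q.$$

*Proof.* For each $Q$ with $\nu=\nu(Q)\ge1/8$ we construct a symmetric matrix $a^Q\ge0$, supported on $Q\times Q$ and with zero diagonal, such that

$$\|a^Q\|_1\le1,\qquad\|a^Q\|_\infty\le4/\nu,\qquad\langle\mathbf 1_Q,a^Q\mathbf 1_Q\rangle\ge T_Q.$$

Suppose first that $v_i>\nu/2$ for some $i\in Q$. Put $a^Q_{ij}=a^Q_{ji}=1/v_i$ for $j\in Q\setminus\{i\}$, and let the other entries be zero. The norm bounds hold, and the inner product is $2(\nu-v_i)$.

Let $\omega$ be the $1$-periodic extension of $z(1-z)$ from $[0,1]$. It is even. It is also subadditive: $\omega(z+z')=\omega(z)+\omega(z')-2zz'$ when $z,z'\ge0$ and $z+z'\le1$, and the remaining case follows by reflection. From $x_i=s-x(Q\setminus\{i\})$ we get $v_i\le\theta(1-\theta)+\nu-v_i$, that is, $2(\nu-v_i)\ge T_Q$.

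Suppose now that $v_i\le\nu/2$ for all $i\in Q$. Split $Q$ into three groups of $\nu$-mass at most $\nu/2$: a longest prefix of mass at most $\nu/2$, the next node, and the rest. If $i$ and $j$ lie in different groups $A$ and $B$, and $D$ is the third group, put

$$a^Q_{ij}=\frac{\nu/2-\nu(D)}{\nu(A)\nu(B)}.$$

Let the other entries be zero. Each row indexed by $Q$ has weighted sum $1$, so the inner product is $\nu\ge T_Q$. The numerator is at most $\min\{\nu(A),\nu(B)\}$, and $\max\{\nu(A),\nu(B)\}\ge\nu/4$. This gives the bound on the entries.

Let $a$ be the entrywise maximum of the matrices $a^Q/k$. Then $\|a\|_1\le1$ and $\|a\|_\infty\le32/k$. For large $k$, the matrix $(1-\varepsilon)a$ is realizable, by Theorem 3.3 with $M=0$ or by the remark after it. Now apply (3). ∎

Since $\nu(Q)=s-\sum_{i\in Q}x_i^2$, large coordinates lower the variance by themselves. The next theorem lowers it by a comparable amount even when all coordinates are tiny.

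Fix an integer $\beta\ge1$. Call node $i$ *small* if $x_i\le\beta/k$, and *large* otherwise. Let $Q'$ be the set of small nodes of $Q$, let $t=x(Q')$, and define

$$\Gamma_Q=\sum_{i\in Q\setminus Q'}x_i^2+\frac{t\min\{t,\beta\}}{k}.$$

We shall use two estimates:

$$\Gamma_Q\ge\frac{2zs-z^2}{k}\quad(0\le z\le\beta/2),\qquad\qquad\Gamma_Q\ge\frac{s^2}{r}-\frac{\beta^2}{4k}.\tag{5}$$

For the first, the large nodes contribute at least $2z(s-t)/k$, and $t\min\{t,\beta\}\ge2zt-z^2$. The second follows from $\sum_{Q'}x_i^2\le\beta t/k$, from $\beta t-t\min\{t,\beta\}\le\beta^2/4$, and from $\sum_Qx_i^2\ge s^2/r$.

**Theorem 4.2.** *Let $0<\varepsilon<1$. For all $k\ge k_0(\varepsilon,\beta)$ there is a rounding such that every $Q\in\mathcal Q$ satisfies*

$$\operatorname{Var}X(Q)\le s-\frac{\min\{s,s^2\}}{k}-(1-\varepsilon)\Gamma_Q+\frac{\varepsilon s}{k}.$$

*In particular, $\operatorname{Var}X(Q)\le s-(1-\varepsilon)(s+s^2)/k$ whenever $1\le s\le\beta/2$.*

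*Proof.* Put $\eta=\varepsilon/(5\beta)$ and $\mu(z)=\min\{z,z^2\}$. Let $\tau$ be given by Theorem 3.3 for accuracy $\eta$ and $m=2\beta$.

Partition each $Q'$ into *blocks*. Use a single block if $\nu(Q')<\beta$. Otherwise use blocks of $\nu$-mass in $[\beta,4\beta]$, which can be found greedily. As $\nu(Q')\ge(1-\beta/k)t$, for large $k$ the blocks $B$ of $Q$ satisfy

$$\sum_B\frac{\nu(B)^2}{k+4\beta}\ge(1-\eta)\frac{t\min\{t,\beta\}}k.\tag{6}$$

We claim that for large $k$ there is a symmetric matrix $h$ with these properties:

- (i) $(1-2\eta)h$ is realizable;
- (ii) $h_{ii}\le1+2\eta$ for small $i$, and $h_{ii}\le2\eta$ for large $i$;
- (iii) $\langle\mathbf 1_Q,h\mathbf 1_Q\rangle\ge\mu(\nu(Q))/k+\sum_B\nu(B)^2/(k+4\beta)$ for all $Q\in\mathcal Q$.

If $\nu(V)<1/\tau$, the matrix with all entries $2/k$ has them. So assume $\nu(V)\ge1/\tau$.

Let $a_{ij}$ be the maximum of $1/(k\max\{1,\nu(Q)\})$ over the sets $Q$ containing $i$ and $j$, and zero if there is none. Then $\|a\|_1\le1$, $\|a\|_\infty\le1/k$ and $\langle\mathbf 1_Q,a\mathbf 1_Q\rangle\ge\mu(\nu(Q))/k$.

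Summing over the blocks of all members of $\mathcal Q$, with multiplicity, define

$$M^0=\frac1k\sum_B\mathbf 1_B\mathbf 1_B^T,\qquad B^*=\{i\in B:(M^0\mathbf 1_B)_i\le\tau^2\},\qquad M=\frac1k\sum_B\mathbf 1_{B^*}\mathbf 1_{B^*}^T.$$

A small node lies in at most $k$ blocks and a large node in none. Hence $0\le M\le M^0$, $\|M^0\|_\infty\le1$ and $\|M^0\|_1\le4\beta$. Also $M\succeq0$, and

$$\sum_jM_{ij}^2v_j\le\frac1k\sum_{B:\,i\in B^*}(M^0\mathbf 1_B)_i\le\tau^2.$$

So Theorem 3.3 provides $H$ and $\varphi$. Put

$$e=\frac{8\beta}{k}\big(\tau^{-2}M^0+\varphi\big),\qquad h=a+H+e.$$

Since $\|e\|=O(1/k)$, property (ii) holds for large $k$, and (i) follows from Corollary 2.3.

To prove (iii), fix $Q$ and let $B$ range over its blocks. We have $M\succeq M_Q:=\frac1k\sum_B\mathbf 1_{B^*}\mathbf 1_{B^*}^T$, and these sets $B^*$ are disjoint. Inversion reverses the semidefinite order, so

$$I-(I+M)^{-1}\succeq I-(I+M_Q)^{-1}=\sum_B\frac{\mathbf 1_{B^*}\mathbf 1_{B^*}^T}{k+\nu(B^*)}.$$

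Write $\langle(I-\varphi)\mathbf 1_Q,\mathbf 1_{B^*}\rangle=\nu(B)-D_B$, where $D_B=\nu(B\setminus B^*)+\langle\varphi\mathbf 1_Q,\mathbf 1_{B^*}\rangle\ge0$. Then

$$\langle\mathbf 1_Q,H\mathbf 1_Q\rangle\ge\sum_B\frac{(\nu(B)-D_B)^2}{k+4\beta}\ge\sum_B\frac{\nu(B)^2}{k+4\beta}-\frac{8\beta}k\sum_BD_B.$$

By the definition of $B^*$, we have $\nu(B\setminus B^*)\le\tau^{-2}\langle\mathbf 1_B,M^0\mathbf 1_B\rangle$. The subtracted term is therefore at most $\langle\mathbf 1_Q,e\mathbf 1_Q\rangle$. This proves (iii) and the claim.

Let $S_1$ and $S_2$ be the sums of $x_i^2$ over the small and the large nodes of $Q$. Then $\nu(Q)=s-S_1-S_2$ and $S_1\le\beta s/k$. Since $\mu$ is $2$-Lipschitz, $\mu(\nu(Q))/k\ge\mu(s)/k-\eta(S_1+S_2)$ for $k\ge2/\eta$. Applying (3) to $(1-2\eta)h$ and using (ii), (iii) and (6), we obtain

$$\operatorname{Var}X(Q)\le s-(1-2\eta)\frac{\mu(s)}k-(1-3\eta)\Gamma_Q+3\eta S_1.$$

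As $\mu(s)\le s$ and $(2+3\beta)\eta\le\varepsilon$, the first assertion follows. The second follows from (5) with $z=s$. ∎

## 5. Examples from designs

A *Steiner system* with block size $d$ is a partition of the edges of $K_n$ into cliques of size $d$. Each node then lies in $k=(n-1)/(d-1)$ blocks. An affine plane of order $d$ is the case $n=d^2$, $k=d+1$; it exists for every prime power $d$.

These systems show that the constants in Section 4 cannot be improved. For any set of $p$ nodes with incidence vector $X$, we have $\sum_QX(Q)^2=kp+p(p-1)$. This identity fixes the average variance of the blocks under every rounding of a constant vector.

- If $d$ divides $n$ and $x_i=1/d$, the average is $(1-1/k)(1-1/d)$. This matches Theorem 4.1.
- In an affine plane with $x_i=s/d$, for an integer $1\le s\le d$, the average is $s-(s+s^2)/k$. This matches Theorem 4.2.

Theorem 4.2 also needs positive correlations. Take the axis-parallel lines of $\{1,\dots,q\}^k$ with $x_i=1/q$. Since $X(V)$ is constant, $\sum_{j\ne i}\operatorname{Cov}(X_i,X_j)=-v_i$. If all these covariances are nonpositive, the average variance of a line is therefore at least $(1-1/k)(1-1/q)$. For $q$ much larger than $k$, randomized pipage thus stays near $1-1/k$ or above, however its pairs are chosen, whereas Theorem 4.2 gives about $1-2/k$.

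We now turn designs into instances of MVC. Let $\operatorname{gap}(q,k)$ be the supremum of $1-OPT/LP$ over all $(q,k)$-instances with $LP>0$.

**Lemma 5.1.** *Let $2\le d\le q$ and let $d$ divide $n$. Suppose that $K_n$ with unit weights is a positive combination of $d$-cliques, with at most $k$ of them through each node. Then, with $\rho=(n-1)/(d-1)$,*

$$\operatorname{gap}(q,k)\ge\frac{(1-1/d)(1-1/\rho)}{2(q-1)}.$$

*Proof.* Enlarge each clique by $q-d$ new nodes of its own, keep its coefficient, and let $p=n/d$. The coefficients at an old node sum to $\rho$, so its weighted degree is $\rho(q-1)$. All edge weights are at most $1$, and a new node has weighted degree at most $q-1$.

Giving the value $1/d$ to the old nodes and $0$ to the new ones makes $s=1$ on every clique. Hence $LP\ge p\rho(q-1)$.

In an integral solution, removing a new node loses at most $q-1$. Adding an unused old node in its place gains at least $\rho(q-1)-(p-1)$, which is at least $q-1$ because $\rho\ge p$. So some optimal solution uses only old nodes, and $OPT=p\rho(q-1)-p(p-1)/2$. It remains to substitute $p-1=(1-1/d)(\rho-1)$. ∎

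For $d=q$, a Steiner system with $q\mid n$ gives the bound $(1-1/k)/(2q)$. An affine plane of order $k-1\le q$ gives $(1-2/k)/(2(q-1))$. For small $q$, the freedom in the coefficients lets us do without Steiner systems.

**Lemma 5.2.** *As $k\to\infty$, uniformly for $2\le q\le k^{1/35}$, the hypothesis of Lemma 5.1 can be met with $d=q$ and $\rho=(1-o(1))k$.*

*Proof.* Wilson [17] proved that for all sufficiently large $N$ there are at least $N^{1/17}-2$ mutually orthogonal Latin squares of order $N$. Hence, for such $N$ and $q\le N^{1/17}$, the complete $q$-partite graph with parts of size $N$ decomposes into $q$-cliques, $N$ through each node.

Let $t$ be the least integer with $q^{t-2}\ge k^{1/4}$, so that $q^t\le\sqrt k$. Let $\ell$ be the largest prime not exceeding $k/(q^t/(q-1)+q)$. Then $\ell\ge\sqrt k/4$, so $q\le\ell^{1/17}$ for large $k$.

Take $n=q^t\ell$ nodes. Split them into $q$ equal parts, decompose the edges between the parts as above, and repeat inside each part. After $t$ levels the parts have size $\ell$.

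Identify each remaining part with $\mathbb Z_\ell$, and take all images of one $q$-subset under the invertible affine maps. These images cover all pairs equally often, so a common coefficient gives every pair weight $1$. Each node lies in at most $q(\ell-1)$ of them.

Altogether a node lies in at most $\ell(1+q+\dots+q^{t-1})+q\ell\le k$ cliques. Since $q^{2-t}\to0$, the prime number theorem gives $\rho=(q^t\ell-1)/(q-1)=(1-o(1))k$. ∎

## 6. Clique-coverable graphs

It remains to convert the variance bounds into bounds on the loss (2), which we denote by $\operatorname{loss}_Q$.

**Lemma 6.1.** *For $k\ge2$, the rounding of Theorem 4.1 satisfies, on every clique of $\mathcal Q$,*

$$\operatorname{loss}_Q\le\Big(1-\frac{1-\varepsilon}k\Big)\frac{L_Q}{2r}.$$

*Proof.* If $\nu(Q)\ge1/8$, combine Theorem 4.1 with (2) and Lemma 2.1. Otherwise $\operatorname{loss}_Q\le T_Q/2$, and it suffices to show that $T_Q\le L_Q/(2r)$.

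If $s\le1/2$, then $T_Q=s^2-\sum_Qx_i^2\le s^2(r-1)/r=sL_Q/r$. If $s>1/2$, then $L_Q\ge(r-1)/2\ge r/4$, while $T_Q<1/8$. ∎

**Lemma 6.2.** *Let $\beta=8$, $\varepsilon\le1/20$ and $k\ge21$. The rounding of Theorem 4.2 satisfies, on every clique of $\mathcal Q$ with $r\ge k-1$,*

$$\operatorname{loss}_Q\le\Big(1-\frac{2-10\varepsilon}k\Big)\frac{L_Q}{2(r-1)}.$$

*Proof.* By (5), $\Gamma_Q\ge s^2/k$ for $s\le4$.

If $s\le1$, then $L_Q=(r-1)s$ and $\theta(1-\theta)=s-s^2$. Theorem 4.2 gives

$$\operatorname{Var}X(Q)\le\Big(1-\frac{2-2\varepsilon}k\Big)s+\frac2k(s-s^2),$$

and the assertion follows from (2).

Now let $s>1$. We claim that

$$(1-\varepsilon)\Gamma_Q+\frac{4\varepsilon s}k\ge\frac sk+\frac{s(s-1)}{2(r-1)}.\tag{7}$$

For $s\le4$ the left side is at least $s^2/k$, which suffices because $2(r-1)\ge k$.

For $s\ge4$, (5) gives $\Gamma_Q\ge(8s-16)/k\ge4s/k$. If moreover $s\le8$, then $8s-16\ge3s^2/4$, so $\Gamma_Q\ge3s^2/(4k)$. If $s\ge8$, then $\Gamma_Q\ge48/k$, so $s^2/r\le\Gamma_Q+16/k\le4\Gamma_Q/3$. In both cases

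$$\frac{s(s-1)}{2(r-1)}\le\frac{s^2}{2r}\le\frac23\cdot\frac k{k-1}\,\Gamma_Q\le\frac7{10}\Gamma_Q.$$

The right side of (7) is thus at most $(1/4+7/10)\Gamma_Q\le(1-\varepsilon)\Gamma_Q$. This proves the claim.

Theorem 4.2, (7) and (1) now give

$$2\operatorname{loss}_Q\le\Big(1-\frac2k\Big)s-\frac{s(s-1)+\theta(1-\theta)}{2(r-1)}+\frac{5\varepsilon s}k\le\Big(1-\frac2k\Big)\frac{L_Q}{r-1}+\frac{5\varepsilon s}k.$$

Finally, $s\le2L_Q/(r-1)$. ∎

Our main result combines these lemmas with the examples.

**Theorem 6.3.** *For every fixed $\varepsilon>0$ there is $k_0$ such that the following hold for all $k\ge k_0$ and $q\ge2$.*

*(a) A randomized polynomial time algorithm finds, for every $(q,k)$-instance, $p$ nodes that cover expected weight at least*

$$\Big(1-\gamma(q,k)-\frac{\varepsilon}{qk}\Big)LP.$$

*In particular, $\operatorname{gap}(q,k)\le\gamma(q,k)+\varepsilon/(qk)$.*

*(b) If $q\ge k-1$ or $q\le k^{1/35}$, then $\operatorname{gap}(q,k)\ge\gamma(q,k)-\varepsilon/(qk)$.*

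*(c) If $k-1$ is a prime power and $q\ge k-1$, or if $q$ and $k-1$ are both powers of two, then $\operatorname{gap}(q,k)\ge\gamma(q,k)$.*

*Proof.* (a) We may assume $\varepsilon\le1/2$. Compute an optimal solution $x$ of the relaxation with $x(V)=p$. Round it with accuracy $\varepsilon/10$, as in Lemma 6.1 if $q<k-1$ and as in Lemma 6.2 otherwise. Since $r\ge q$, every clique satisfies $\operatorname{loss}_Q\le(\gamma(q,k)+\varepsilon/(qk))L_Q$. Multiply by $c_Q$ and sum.

(b) If $q\ge k-1$, apply Lemma 5.1 to the affine plane whose order $d$ is the largest prime at most $k-1$. This gives the bound $(1-2/(d+1))/(2(q-1))$, with $d=(1-o(1))k$. If $q\le k^{1/35}$, use Lemmas 5.1 and 5.2.

(c) The affine plane of order $k-1$ settles the case $q\ge k-1$. For $1\le a<b$, Denniston [7] constructed a set of $2^{a+b}-2^b+2^a$ points in the projective plane $PG(2,2^b)$ that meets every line in $0$ or $2^a$ points. The nonempty intersections form a Steiner system with block size $q=2^a$, with $k=2^b+1$ and with $q\mid n$. Lemma 5.1 applies to it. ∎

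The theorem also holds for the stronger formulation (6) of [9] over the same family $\mathcal Q$. Its optimum is at most $LP$, and the fractional points of Lemma 5.1 extend to it, with the same value, by setting $z_{ij}=x_i+x_j$.

Parts (b) and (c) concern these relaxations and are not hardness results. For $k^{1/35}<q<k-1$, part (a) holds, but we have shown it to be tight only when a suitable design exists.
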